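\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\large\bf Truncated Half Sampling under $2+\theta$ Moments:\\
the Critical Inflation Factor in Unrestricted Dimension Is Two}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $n$ i.i.d.\ vectors in $\R^p$ whose coordinates have bounded $(2+\theta)$-th moments, $0<\theta\le1$, and variances bounded below. Lou and Wu proposed simultaneous confidence intervals for the mean whose cutoff comes from truncated half sampling. We ask by what factor this cutoff must be multiplied to give asymptotic coverage uniformly over the class. At confidence levels of at least $70\%$, every fixed factor above $2$ works with no restriction on $p$, provided the truncation level is of larger order than $n^{1/(2+2\theta)}$. Neither symmetry nor any condition on the dependence between coordinates is needed. The constant $2$ is optimal: once $\log p\gg n^{\theta/(2+2\theta)}$, every fixed smaller factor has worst-case coverage tending to zero, at every nonrandom truncation level. Without inflation this collapse occurs as soon as $\log p\gg n^{\theta/(4+3\theta)}$, so the growth rate in Lou and Wu's condition cannot be improved for their intervals.
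\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$, with $n=2m$, be an i.i.d.\ sample from a law $P$ on $\R^p$ with mean $\mu$. Fix $0<\theta\le1$ and $M>1$, and let $\mathcal P_p$ be the class of laws with
\begin{equation}\label{class}
\min_{j\le p}\Var(X_{1j})\ge1,\qquad \max_{j\le p}\E|X_{1j}-\mu_j|^{2+\theta}\le M .
\end{equation}
For a nonrandom $\kappa\in(0,\infty]$ let $t_\kappa$ clip each coordinate to $[-\kappa,\kappa]$. \citet{LW} proved a Gaussian approximation for
\[
T=n^{-1/2}\Big|\sum_{i=1}^n t_\kappa(X_i-\mu)\Big|_\infty
\]
when
\begin{equation}\label{LWcond}
\kappa\asymp(n/\log p)^{1/(2+\theta)}\quad\text{and}\quad(\log p)^{4+3\theta}=o(n^\theta).
\end{equation}
To calibrate $T$ they proposed truncated half sampling. One draws a uniform permutation $\pi$ of $[n]=\{1,\ldots,n\}$ and computes
\[
T^*=m^{-1/2}\Big|\sum_{i=1}^m t_\kappa(Z_i)\Big|_\infty,\qquad Z_i=\frac{X_{\pi(i)}-X_{\pi(m+i)}}{\sqrt2}.
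\]
(Their display omits the $t_\kappa$ that their text uses.) The cutoff is $\hat q=\inf\{t:\Prob^*(T^*\le t)\ge1-\alpha\}$, where $\Prob^*$ is probability given the data and $\alpha\in(0,1)$ is fixed. We multiply the cutoff by a factor $\lambda\ge1$ and study the product of intervals
\[
\mathcal C=\Big\{\nu\in\R^p:\Big|\sum_{i=1}^n t_\kappa(X_i-\nu)\Big|_\infty\le\lambda\sqrt n\,\hat q\Big\}.
\]
The original proposal is $\lambda=1$. The worst-case coverage probability is
\[
\CP_n(p,\kappa,\lambda)=\inf_{P\in\mathcal P_p}\Prob(\mu\in\mathcal C)=\inf_{P\in\mathcal P_p}\Prob(T\le\lambda\hat q).
\]
The factor that is needed depends on
\[
\Delta_n=\big\{(\log p)^{2+2\theta}/n^\theta\big\}^{1/(2+\theta)} .
\]
Say that $\lambda$ \emph{works} if $\liminf\CP_n\ge1-\alpha$ for some sequence of levels $\kappa$, and that it \emph{fails} if $\CP_n\to0$ for every such sequence. Write $a\ll b$ for $a/b\to0$. For $\alpha\le0.3$ we prove the following.
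\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Dimension & Works & Fails\\
\hline
$\log p\ll n^{\theta/(4+3\theta)}$ & $\lambda=1$ & \\
$n^{\theta/(4+3\theta)}\ll\log p\ll n^{\theta/(2+2\theta)}$ & $\lambda-1\gg\Delta_n$ & $\lambda-1\ll\Delta_n$\\
$\log p\gg n^{\theta/(2+2\theta)}$, however large & fixed $\lambda>2$ & fixed $\lambda<2$\\
\hline
\end{tabular}
\end{center}
With three moments the two transitions are at $\log p=n^{1/7}$ and $\log p=n^{1/4}$.

Most guarantees for resampled quantiles of a maximum pass through a Gaussian approximation, and so restrict $p$. This is so for the sample mean \citep{CCK13} and for trimmed and winsorized means \citep{Res,KP}; sharp approximation rates for the sample mean are in \citet{CCKK}. \citet{Deng} showed that for light tails a slight inflation of the bootstrap quantile weakens the restriction. \citet{ABR} and \citet{Zin} need no restriction on $p$, but they rely on symmetry or boundedness of the data.

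The closest work in the model \eqref{class} is that of \citet{Su}. He shows that valid intervals with asymptotically the Gaussian width exist exactly when $\log p=o(n^{\theta/(2+2\theta)})$, and that no constant multiple of that width suffices when $\log p\gg n^{\theta/(2+2\theta)}$. Using a known moment bound, he constructs intervals with finite-sample coverage whose excess width has the optimal order for $\log p=o(n)$. He also reports a 2026 result of Kock that, with four moments, the exponent $1/5$ is necessary for a related Gaussian approximation; this is the exponent that \eqref{LWcond} would give at $\theta=2$. Thus both exponents in the table have appeared in other problems. Our main contribution is the last row. Where no multiple of the Gaussian quantile can be used, a fixed multiple of the half sampling quantile still can, and we find the critical multiple.

Section \ref{sec:free} proves the dimension-free guarantee. The constant $2$ is familiar from the symmetrization inequality for expectations, and our starting point is the ghost sample argument of \citet{VC}. These do not control the coverage of a conditional quantile, particularly as $T$ need not concentrate under \eqref{class}. We add a stratification that separates the Gaussian part of $T$ from the rest, and a leave-one-out argument that handles the truncation of differences. Section \ref{sec:lower} constructs the distributions on which smaller factors fail, and gives the matching sufficient condition. Auxiliary lemmas are in Section \ref{sec:app}.

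\section{The inflated cutoff and a dimension-free coverage theory}\label{sec:free}

In all proofs $\mu=0$, and $C$ denotes constants that do not depend on $n$, $p$ or $P$. We let $j$ range over $\{\pm1,\ldots,\pm p\}$, with $X_{i,-j}=-X_{ij}$, and break ties between maximizers by a fixed order. Let $A=\{\pi(1),\ldots,\pi(m)\}$ and $B=[n]\setminus A$ be the two halves, and put
\[
W_{ij}=t_\kappa(X_{ij}),\qquad S_j(I)=n^{-1/2}\sum_{i\in I}W_{ij}.
\]
Then $T=\max_jS_j([n])$ and $|\E W_{ij}|\le M\kappa^{-1-\theta}$. Since $\Prob^*(T^*\le\hat q)\ge1-\alpha$ and $\Prob^*(T^*\ge\hat q)\ge\alpha$,
\begin{equation}\label{markov}
\Prob(T>\lambda\hat q)\le\frac{\Prob(T>\lambda T^*)}{1-\alpha},\qquad
\Prob(T\le\lambda\hat q)\le\frac{\Prob(T\le\lambda T^*)}{\alpha}.
\end{equation}
Let $\bar\Phi$ be the standard normal tail function and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

\begin{thm}\label{thm:free}
Fix $0<\alpha<1/2$ and $\lambda>2$. Let $\kappa=\kappa_n\in(0,\infty]$ satisfy $\kappa/n^{1/(2+2\theta)}\to\infty$. Then
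\[
\liminf_{n\to\infty}\ \inf_{p\ge1}\CP_n(p,\kappa,\lambda)\ge1-2\bar\Phi(2z_\alpha).
\]
The right side is at least $1-\alpha$ if $\alpha\le0.3$.
\end{thm}

\begin{proof}
The normal hazard rate is increasing, so $\bar\Phi(2z)/\bar\Phi(z)$ decreases in $z\ge0$. Since $2\bar\Phi(2z_{0.3})<0.295$, the last assertion follows.

Take any sequence of dimensions $p_n$ and laws $P_n\in\mathcal P_{p_n}$. Fix $\lambda'\in(2,\lambda)$ and a $\delta>0$ so small that
\[
\sqrt\delta<(\lambda'-2)/4,\qquad\alpha':=\alpha+2\sqrt\delta<1/2 .
\]
It is enough to show that every subsequence has a further subsequence along which
\begin{equation}\label{goal}
\limsup\Prob(T>\lambda\hat q)\le2\bar\Phi(2z_{\alpha'})+80\sqrt\delta ,
\end{equation}
and then to let $\delta\to0$. Let $\mathcal N_n$ be a maximal $\delta$-separated subset of $\{X_{1j}\}_j$ in $L^2(P_n)$. We may assume that $|\mathcal N_n|$ either tends to infinity or is bounded.

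\medskip\noindent\emph{Step 1: the case $|\mathcal N_n|\to\infty$.}
Let $J$ maximize $S_j(A)$. Lemma \ref{lem:select}, with $\mathcal G=\sigma(\pi)$, gives $T^*\ge\max_jS_j(A)-S_J(B)-\mathcal E$. Given $\pi$, the index $J$ is independent of the rows in $B$, so $\E|S_J(B)|\le C(1+\sqrt n\kappa^{-1-\theta})$. The same holds with the halves interchanged, and $T\le\max_jS_j(A)+\max_jS_j(B)$. Hence, for every $n$, $p$ and $\kappa$,
\begin{equation}\label{double}
\E(T-2T^*)_+\le C(1+\sqrt n\kappa^{-1-\theta}).
\end{equation}
The right side is bounded under our assumption on $\kappa$.

Now fix $N$ and keep $N$ members of $\mathcal N_n$. As $\kappa\to\infty$, Lyapunov's theorem shows that every limit law of these coordinates of $m^{-1/2}\sum_it_\kappa(Z_i)$ is centered Gaussian, with bounded variances and pairwise $L^2$ distances at least $\delta$. The maximum of such a vector has bounded variance, and its mean is at least an absolute constant times $\delta\sqrt{\log N}$ by Sudakov's inequality. Since $N$ is arbitrary, $T^*\to\infty$ in probability. By \eqref{double}, $\Prob\{T-2T^*>(\lambda-2)T^*\}\to0$. So $\Prob(T>\lambda\hat q)\to0$ by \eqref{markov}.

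\medskip\noindent\emph{Step 2: stratification.}
From now on $|\mathcal N_n|$ is bounded. By \eqref{class}, clipping and rounding turns each member of $\mathcal N_n$ into a variable within $L^2$ distance $\delta$ of it, with values in a finite set that does not depend on $n$. The vector of these variables takes at most $K_0$ values, for some fixed $K_0$. On an enlarged probability space it is a step function, with at most $K_0$ steps, of a variable $V$ uniform on $(0,1]$. Put $\ell_1=\lceil KV\rceil$. The vector agrees with a function of $\ell_1$ outside an event of probability at most $K_0/K$. So for a large fixed $K\ge2$, every $X_{1j}$ is within $3\delta$ of a function of $\ell_1$. The same is true of $W_{1j}$, since $t_\kappa$ is a contraction.

Let $(X_i,\ell_i)$ be i.i.d.\ copies of this pair. The label $\ell_i$ is uniform on $[K]$, and we call it the stratum of row $i$. Define $v_j\in\R^K$ and the residuals by
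\[
v_{jk}=\E(W_{1j}\mid\ell_1=k)-\E W_{1j},\qquad R_{ij}=W_{ij}-\E(W_{ij}\mid\ell_i),
\]
and put $R_j(I)=n^{-1/2}\sum_{i\in I}R_{ij}$. For every $j$,
\begin{equation}\label{resid}
\sum_{k=1}^K\E(R_{1j}^2\mid\ell_1=k)\le9K\delta^2 .
\end{equation}
Let $N_k$, $N_k^A$ and $N_k^B$ count the rows of stratum $k$ in $[n]$, $A$ and $B$. Put $G=n^{-1/2}(N_k-n/K)_{k\le K}$ and $G^*=n^{-1/2}(N_k^A-N_k^B)_{k\le K}$. As $\sum_kv_{jk}=0$,
\begin{align}
S_j([n])&=\sqrt n\,\E W_{1j}+\langle v_j,G\rangle+R_j([n]),\label{dec1}\\
S_j(A)-S_j(B)&=\langle v_j,G^*\rangle+R_j(A)-R_j(B).\label{dec2}
\end{align}
The first term on the right of \eqref{dec1} is $o(1)$, uniformly in $j$.

Let $n_+=\lceil n/K+n^{2/3}\rceil$ and $n_-=\lfloor n/(2K)-n^{2/3}\rfloor$. We condition the labels on the event $\max_k|N_k-n/K|\le n^{2/3}$. Given such labels, we condition $\pi$ on the event $\min_k(N_k^A\wedge N_k^B)\ge n_-$. By Chebyshev's inequality this changes $\Prob$ and $\Prob^*$ by $o(1)$ in total variation, uniformly over such labels. We keep the original $\hat q$, so that $\Prob^*(T^*>\hat q)\le\alpha+o(1)$.

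Next we make the stratum sizes nonrandom. Add to stratum $k$ a further $n_+-N_k$ independent rows from the law of $X_1$ given $\ell_1=k$. This gives an index set $D\supset[n]$ with exactly $n_+$ rows in each stratum. Also choose $A'\subset A$ and $B'\subset B$ uniformly among the subsets with exactly $n_-$ rows in each stratum, and put $D'=A'\cup B'$. From here on $\Prob^*$ conditions on all the rows in $D$ and their labels, so that only $(\pi,A',B')$ is random under it. Define the convex functions
\begin{gather*}
\Psi_I(g)=\max_j\{\langle v_j,g\rangle+R_j(I)\},\\
\Gamma(g)=\Psi_D(g)\vee\Psi_D(-g),\qquad U(g)=\Psi_{A'}(g)\vee\Psi_{B'}(-g).
\end{gather*}
Let $\mathcal G$ be generated by the labels, $\pi$, $A'$ and $B'$. The construction has four properties.
\begin{itemize}
\item[(a)] Given $\mathcal G$, the rows in $D$ are independent, they are identically distributed within each stratum, and their residuals are centered.
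\item[(b)] The function $\Gamma$ is independent of $G$, because its conditional law is the same for all labels.
\item[(c)] Under $\Prob^*$, the vector $G^*$ is symmetric and independent of the function $U$. Indeed, whatever the counts $N_k^A$ are, $(A',B')$ is uniform over pairs of disjoint subsets of $[n]$ with $n_-$ rows in each stratum.
\item[(d)] Let $\gamma=N(0,K^{-1}I_K-K^{-2}\one\one^\top)$. The law of $G$ and the $\Prob^*$-law of $G^*$ converge to $\gamma$ uniformly over convex sets, the latter also uniformly over the labels. This follows from the multinomial and multivariate hypergeometric central limit theorems and Lemma \ref{lem:cited}(i), applied in the hyperplane $\sum_kg_k=0$.
\end{itemize}

\noindent\emph{Step 3: comparison of $T$ with $\Gamma$ and of $T^*$ with $U$.}
Let $I$ be $[n]$ or $D'$, and let $g$ be $\mathcal G$-measurable. If $J$ attains $\Psi_I(g)$, then $\Psi_D(g)\ge\Psi_I(g)+R_J(D\setminus I)$. Given $\mathcal G$, the index $J$ is independent of the $O(n^{2/3})$ rows in $D\setminus I$. By (a) and \eqref{resid},
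\begin{equation}\label{mono}
\E\{\Psi_I(g)-\Psi_D(g)\}_+^2=O(n^{-1/3}).
\end{equation}
Taking $I=[n]$ and $g=G$, we get from \eqref{dec1} that
\begin{equation}\label{Tup}
T\le\Gamma(G)+o_P(1).
\end{equation}

Now let $J$ attain $\Psi_{A'}(G^*)$. It maximizes $S_j(A')$ plus a $\mathcal G$-measurable offset. By Lemma \ref{lem:select} and \eqref{dec2},
\[
T^*\ge\Psi_{A'}(G^*)+R_J(A\setminus A')-R_J(B)-o_P(1).
\]
By (a) and \eqref{resid}, the second moment of $R_J(A\setminus A')-R_J(B)$ is at most $9K\delta^2n_+/n\le10\delta^2$ for large $n$. Its absolute value therefore exceeds $\sqrt\delta/2$ with probability at most $40\delta$. Repeating the argument with the halves interchanged gives
\begin{equation}\label{Tstar}
\Prob\{T^*<U(G^*)-\sqrt\delta\}\le80\delta+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: comparison of $U$ with $\Gamma$.}
Let $g=\pm2G^*$. Let $\mathcal F$ be generated by $\mathcal G$ and the unordered collections of rows in the strata of $D$. Then $\Psi_D$ is $\mathcal F$-measurable. By exchangeability within strata,
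\[
\E\{R_j(D')\mid\mathcal F\}=(1-\eta)R_j(D),\qquad\eta=1-2n_-/n_+\to0 .
\]
Evaluating $\Psi_{D'}(g)$ at the index that attains $\Psi_D(g)$ gives
\[
\E\{\Psi_D(g)-\Psi_{D'}(g)\mid\mathcal F\}\le\eta\max_jR_j(D)=\eta\Psi_D(0).
\]
The negative part of $\Psi_D(g)-\Psi_{D'}(g)$ has mean $o(1)$ by \eqref{mono}. Also $\Psi_D(0)\ge0$, since $R_{-j}=-R_j$. It follows that
\[
\E\frac{\{\Psi_D(g)-\Psi_{D'}(g)\}_+}{1+\Psi_D(0)}\le\eta+o(1).
\]
By convexity $\Psi_D(0)\le\Gamma(2G^*)$. Moreover, for every $x\in\R^K$,
\[
\Psi_{D'}(2x)\le\Psi_{A'}(x)+\Psi_{B'}(x)\le U(x)+U(-x).
\]
Taking $x=\pm G^*$ we conclude that
\begin{equation}\label{UG}
2\{U(G^*)\vee U(-G^*)\}\ge\Gamma(2G^*)-o_P(1)\{1+\Gamma(2G^*)\}.
\end{equation}

\medskip\noindent\emph{Step 5: the quantiles.}
We first note that $\hat q\ge1/2$ with probability tending to one. To see this, return for a moment to the unconditioned laws, and fix the data and the unordered pairs formed by $\pi$. The first coordinate of the resampled sum is then a Rademacher sum. Its variance is at least $1-o_P(1)$ and its largest coefficient is $o_P(1)$. By the Berry--Esseen theorem, $\Prob^*(T^*\le1/2)\le1-2\bar\Phi(1/2)+o_P(1)$, and $1-2\bar\Phi(1/2)<1/2<1-\alpha$.

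When $\hat q\ge1/2$ we have $(\lambda'/2-1)\hat q\ge(\lambda'-2)/4>\sqrt\delta$. So \eqref{UG} and (c) give
\begin{align*}
\Prob^*\{\Gamma(2G^*)>\lambda'\hat q\}
&\le2\Prob^*\{U(G^*)>\hat q+\sqrt\delta\}+o_P(1)\\
&\le2\alpha+2\Prob^*\{T^*<U(G^*)-\sqrt\delta\}+o_P(1).
\end{align*}
Apply Markov's inequality to \eqref{Tstar}, and then (d). Outside an event of probability $80\sqrt\delta+o(1)$, we obtain
\[
\gamma\{g:\Gamma(2g)\le\lambda'\hat q\}\ge1-2\alpha'=1-2\bar\Phi(z_{\alpha'}).
\]
The set on the left is closed, convex and symmetric. Dilating it by $2$ and using Lemma \ref{lem:cited}(ii) yields
\[
\gamma\{g:\Gamma(g)\le\lambda'\hat q\}\ge1-2\bar\Phi(2z_{\alpha'}).
\]
In other words $\lambda'\hat q\ge Q$, where $Q$ is the lower quantile of $\Gamma$ under $\gamma$ at level $1-2\bar\Phi(2z_{\alpha'})$. Since $Q$ is determined by $\Gamma$, properties (b) and (d) give $\Prob\{\Gamma(G)>Q\}\le2\bar\Phi(2z_{\alpha'})+o(1)$. Finally, by \eqref{Tup} and $\hat q\ge1/2$, the event $T>\lambda\hat q$ implies $\Gamma(G)>\lambda'\hat q$, up to an event of vanishing probability. This proves \eqref{goal}.
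\end{proof}

\begin{rmk}
The levels $\kappa=\sqrt n$ and $\kappa=\infty$ are admissible for all $\theta$ and $M$, so neither has to be known. For finite $\kappa$ the intervals are unbounded if $\lambda\hat q\ge\kappa\sqrt n$. For $\kappa=\infty$ they are always bounded, and their length is controlled by the realized error of the sample mean $\bar X$. Indeed, in that case $T^*\le\max_jS_j(A)+\max_jS_j(B)$, while $T\ge\max_jS_j(A)+S_J(B)$ with $J$ as in Step 1, and likewise for $B$. Hence $\alpha\E(\hat q-2T)_+\le\E(T^*-2T)_+\le C$. The half-width is thus at most $2\lambda|\bar X-\mu|_\infty+O_P(n^{-1/2})$, uniformly in $p$.
\end{rmk}

The order $n^{1/(2+2\theta)}$ in Theorem \ref{thm:free} cannot be lowered, even for $p=1$.

\begin{prop}\label{prop:kappa}
If $\kappa=o(n^{1/(2+2\theta)})$ and $\lambda=O(1)$, then $\sup_{p\ge1}\CP_n(p,\kappa,\lambda)\to0$.
\end{prop}

\begin{proof}
Put $H=2(\kappa\vee1)$ and $w=\{(M-1)\wedge1\}H^{-2-\theta}$. Let all coordinates equal one variable $X$, with
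\[
\Prob(X=H)=w,\qquad\Prob(X=\pm1)=(1-w\mp wH)/2 .
\]
This law is centered and satisfies \eqref{class}. Also $\E t_\kappa(X)=w\kappa-wH(\kappa\wedge1)=-w\kappa$, whereas $\E t_\kappa(Z_1)=0$. By Chebyshev's inequality,
\[
T\ge\sqrt n\,w\kappa-O_P(\kappa\wedge1),\qquad T^*=O_P(\kappa\wedge1).
\]
Since $\sqrt n\,w\kappa/(\kappa\wedge1)\asymp\sqrt nH^{-1-\theta}\to\infty$, the claim follows from \eqref{markov}.
\end{proof}

\section{Construction of Least Favorable Distributions}\label{sec:lower}

We turn to factors below $2$. In this section $p=p_n\ge3$, and $1\le\lambda_n\le\bar\lambda$ for a constant $\bar\lambda<2$. Put
\[
L=\log p,\qquad\tau=(\lambda_n-1+1/L)^{1/2}\le\sqrt2 .
\]
Coverage is decided by the ratio $\Delta_n/\tau^2$. When $\lambda_n=1$ this ratio is $(L^{4+3\theta}/n^\theta)^{1/(2+\theta)}$, a power of the ratio that \eqref{LWcond} requires to vanish.

\begin{thm}\label{thm:fail}
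If $\Delta_n/\tau^2\to\infty$, then $\sup_{0<\kappa\le\infty}\CP_n(p,\kappa,\lambda_n)\to0$.
\end{thm}

\begin{proof}
The examples add rare jumps to a background of independent signs. The background has a maximum of order $1/\tau$ with fluctuations of order $\tau$, so inflation gains only $O(\tau)$ from it. The jumps add much more than $\tau$ to $T$, and half sampling recovers at most about half of that.

Repeating a coordinate changes neither $T$ nor $T^*$, so it is enough to use at most $p$ coordinates. Replacing $p$ by $p\wedge\lfloor\exp(n^{0.3})\rfloor$ preserves the hypothesis, because $0.3(2+2\theta)>\theta$. We therefore assume $L\le n^{0.3}$. The hypothesis also forces $L\to\infty$.

Fix an integer $d$ with $1-1/d>\bar\lambda/2$, and put
\[
k=\lfloor L/(2d)\rfloor,\qquad h_0=(n/k)^{1/(2+\theta)}.
\]
Then $k\to\infty$, $h_0\to\infty$ and $h_0k/\sqrt n\asymp\sqrt{\Delta_n}\gg\tau$. So we can choose $h$ and $H$ with
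\[
1\ll h\ll H\ll h_0,\qquad hk/\sqrt n\gg\tau .
\]

Let $p_1=\lfloor\exp\{1/(2\tau^2)\}\rfloor\le\sqrt p$, and let $\varepsilon_{ia}$, $i\le n$, $a\le p_1$, be independent Rademacher variables. Put $E_a=n^{-1/2}\sum_i\varepsilon_{ia}$, and define $u$ by $\bar\Phi(u)=1/(2p_1)$. Then $0\le u\le1/\tau$, and
\begin{equation}\label{back}
\max_aE_a=u+O_P(\tau),\qquad\max_a|E_a|=u+O_P(\tau),\qquad(\lambda_n-1)u\le\tau .
\end{equation}
The first relation is trivial along subsequences where $p_1$ is bounded, since $\tau$ is then bounded below. If $p_1\to\infty$, then $u\asymp1/\tau=o(n^{1/6})$, and Cram\'er's moderate deviation theorem gives $p_1\Prob(E_1>u+x/u)\to e^{-x}/2$ for each $x$, which proves it again. The second relation follows by symmetry. It also holds for the half sample sums $n^{-1/2}(\sum_{i\in A}\varepsilon_{ia}-\sum_{i\in B}\varepsilon_{ia})$, whose joint law is that of the $E_a$.

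Independently of the signs, let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ in $\{0,1,\ldots,dk\}$, each nonzero value having probability $1/(dn)$. Call row $i$ active if $\zeta_i\ne0$. The number $N$ of active rows is $k\{1+o_P(1)\}$, and each half contains $k\{1/2+o_P(1)\}$ of them. Given a sequence of levels $\kappa$, we split it into three subsequences.

\medskip\noindent\emph{Case 1: $\kappa\ge2h$.}
Index the coordinates by pairs $(a,F)$ with $a\le p_1$ and $F\subset\{1,\ldots,dk\}$, and set
\begin{equation}\label{ex}
X_{i,(a,F)}=\varepsilon_{ia}+h\big\{\one(\zeta_i\in F)-|F|/(dn)\big\}.
\end{equation}
There are at most $\sqrt p\,2^{L/2}\le p$ coordinates. Each is centered, has variance at least $1$, and has $L^{2+\theta}$ norm at most $1+2h/h_0$. So \eqref{class} holds for large $n$, and no truncation takes place in $T$ or $T^*$. Taking $F$ to be the set of nonzero values observed, for which $|F|\le N$, gives
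\[
T\ge u+O_P(\tau)+\{1-1/d+o_P(1)\}\,hk/\sqrt n .
\]
For any $F$, the jumps contribute to $\sqrt n\,T^*$ at most $h$ times the larger of the numbers of active rows in the two halves. Thus
\[
T^*\le u+O_P(\tau)+\{1/2+o_P(1)\}\,hk/\sqrt n .
\]
By \eqref{back} and the choice of $d$ and $h$, we have $\Prob(T\le\lambda_nT^*)\to0$. Now apply \eqref{markov}.

\medskip\noindent\emph{Case 2: $2\le\kappa<2h$.}
Set $X_{ia}=\varepsilon_{ia}-H\{\one(\zeta_i\ne0)-k/n\}$ for $a\le p_1$. Again \eqref{class} holds for large $n$. Since $Hk/n\to0$, inactive rows and pairs of inactive rows are not truncated. Each inactive row contributes $\varepsilon_{ia}+Hk/n$ to the sum in $T$, and the shift $Hk/n$ cancels in a pair of inactive rows. At most $N$ terms of either sum involve an active row, and each of them is $O(\kappa)=o(H)$. Hence
\[
T\ge u+O_P(\tau)+\{1+o_P(1)\}Hk/\sqrt n,\qquad T^*\le u+O_P(\tau)+o_P(Hk/\sqrt n),
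\]
and we conclude as before.

\medskip\noindent\emph{Case 3: $\kappa<2$.}
Proposition \ref{prop:kappa} applies.
\end{proof}

\begin{rmk}
Multiplier bootstraps of the sample mean do not have a smaller critical factor. Let $\Delta_n\to\infty$ and $\kappa=\infty$, and replace $T^*$ by $n^{-1/2}|\sum_ie_i(X_i-\bar X)|_\infty$, where the $e_i$ are i.i.d.\ from a fixed law with mean $0$ and variance $1$. Use \eqref{ex} with $p_1=1$ and $hk/\sqrt n\to\infty$. Summing the positive and the negative multipliers of the active rows separately gives $T^*\le\{\E|e_1|/2+o_P(1)\}hk/\sqrt n$. As $d$ can be arbitrarily large, every fixed factor below $2/\E|e_1|$ has worst-case coverage tending to zero. This bound is at least $2$, and it is $\sqrt{2\pi}$ for Gaussian multipliers.
\end{rmk}

The next result is the converse of Theorem \ref{thm:fail}, and it uses the truncation level of Lou and Wu. For $\lambda_n=1$ it shows that their intervals cover under \eqref{LWcond}. Their own argument treats only the unconditional law of $T^*$.

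\begin{prop}\label{prop:small}
If $\Delta_n/\tau^2\to0$ and $\kappa\asymp(n/L)^{1/(2+\theta)}$, then $\liminf_n\CP_n(p,\kappa,\lambda_n)\ge1-\alpha$.
\end{prop}

\begin{proof}
Take any sequence of laws in $\mathcal P_p$, and let $Y\sim N(0,\Cov(X_1))$. Choose $s$ with $\sqrt{\Delta_n}\ll s\ll\tau$. Fix $0<\eta<1-\alpha$ and define $c$ by $\Prob(|Y|_\infty\le c)=1-\alpha-\eta$. The second inequality of Lemma \ref{lem:smooth}, with $t=c-2s$, shows that $\hat q\ge c-2s$ with probability tending to one. The first then gives
\[
\Prob(T\le\lambda_n\hat q)\ge\Prob(|Y|_\infty\le\lambda_nc-6s)-o(1).
\]
If $(\lambda_n-1)c\ge6s$, this is at least $1-\alpha-\eta-o(1)$. Otherwise, since $c=O(\sqrt L)$,
\[
(c\tau)^2\le6sc+O(1)=o(c\tau)+O(1).
\]
Then $c\tau=O(1)$, and so $sc\to0$. The variance of $|Y|_\infty$ is bounded, which gives $\E|Y|_\infty\le c+O(1)$. By Lemma \ref{lem:cited}(iii), $\Prob(c-6s<|Y|_\infty\le c)\to0$, and the same lower bound holds. Let $\eta\to0$.
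\end{proof}

\begin{rmk}
The theorems and propositions remain true if $\hat q$ is computed from i.i.d.\ permutations whose number tends to infinity at any rate. By the Dvoretzky--Kiefer--Wolfowitz inequality, for each small fixed $\eta>0$ that cutoff lies between the exact ones at levels $1-\alpha\pm\eta$ with probability tending to one, and our bounds are continuous in $\alpha$. We do not decide the boundary cases $\lambda=2$ and $\Delta_n\asymp\tau^2$, and the proof of Theorem \ref{thm:free} gives no rate in $n$.
\end{rmk}

\section{Appendix}\label{sec:app}

The first lemma relates the truncation of differences in $T^*$ to the truncation of single observations in $T$, at a coordinate selected from one half.

\begin{lem}\label{lem:select}
Let $P\in\mathcal P_p$ be centered, and let $\mathcal G$ be a $\sigma$-field for which $\pi$ is measurable. Suppose that, given $\mathcal G$, the $X_i$ are independent and their laws are at most $K$ times $P$. Let $I\subset A$ and the numbers $b_j$ be $\mathcal G$-measurable, and let $J$ be the first maximizer of $b_j+S_j(I)$. Then
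\[
T^*\ge S_J(A)-S_J(B)-\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\E\mathcal E\le CK\sqrt n\,\kappa^{-1-\theta}.
\]
The same holds with $A$ and $B$ interchanged.
\end{lem}

\begin{proof}
For $\kappa=\infty$ take $\mathcal E=0$. Otherwise note that $T^*=n^{-1/2}|\sum_{i\le m}t_{\sqrt2\kappa}(X_{\pi(i)}-X_{\pi(m+i)})|_\infty$. For real $x$ and $y$,
\begin{equation}\label{point}
t_{\sqrt2\kappa}(x-y)\ge t_\kappa(x)-t_\kappa(y)-(x+\kappa)_--2|y|\one(|y|>\kappa/3).
\end{equation}
To check this, use that $x\ge t_\kappa(x)-(x+\kappa)_-$ and that $t_{\sqrt2\kappa}$ is nondecreasing and $1$-Lipschitz. The left side is then at least $t_{\sqrt2\kappa}(t_\kappa(x)-y)-(x+\kappa)_-$. The first of these terms equals $t_\kappa(x)-t_\kappa(y)$ if $|y|\le\kappa/3$, because $4/3<\sqrt2$, and it is always at least $t_\kappa(x)-|y|$.

Summing \eqref{point} over the pairs proves the inequality with
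\[
\sqrt n\,\mathcal E=\sum_{i\in A}(X_{iJ}+\kappa)_-+2\sum_{i\in B}|X_{iJ}|\one(|X_{iJ}|>\kappa/3).
\]
If $i\notin I$, then $J$ is independent of $X_i$ given $\mathcal G$, so the $i$th term has mean at most $CK\kappa^{-1-\theta}$. If $i\in I$, let $J_i$ be the first maximizer of $b_j+S_j(I\setminus\{i\})$. On the event $X_{iJ}\le-\kappa$, deleting row $i$ raises the score of $J$ by $\kappa/\sqrt n$ and raises no score by more. Hence $J_i=J$ on that event, and
\[
(X_{iJ}+\kappa)_-\le(X_{iJ_i}+\kappa)_- .
\]
Since $J_i$ is independent of $X_i$ given $\mathcal G$, the same bound on the mean holds. Finally, $T^*$ is unchanged when the halves are interchanged.
\end{proof}

The second lemma uses standard tools: the smooth maximum of \citet{CCK13} and the two-replicate argument of \citet{Hoe}.

\begin{lem}\label{lem:smooth}
Let $p\ge3$, $\kappa\asymp(n/L)^{1/(2+\theta)}$ and $s/\sqrt{\Delta_n}\to\infty$. For any sequence of laws in $\mathcal P_p$ and any nonrandom $t=t_n$, with $Y\sim N(0,\Cov(X_1))$,
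\[
\Prob(T\le t+2s)\ge\Prob(|Y|_\infty\le t)-o(1),\qquad
\Prob^*(T^*\le t)\le\Prob(|Y|_\infty\le t+2s)+o_P(1).
\]
\end{lem}

\begin{proof}
Put $\beta=\sqrt n/\kappa$ and $r=\sqrt n\kappa^{-1-\theta}$, so that $r\asymp L/\beta\asymp\sqrt{\Delta_n}=o(s)$. Let $F_\beta(x)=\beta^{-1}\log\sum_je^{\beta x_j}$, the sum being over signed coordinates. Fix a smooth $\psi$ with $\one_{(-\infty,1]}\le\psi\le\one_{(-\infty,2]}$, and put $\phi(x)=\psi\{(F_\beta(x)-t)/s\}$. Since $0\le F_\beta(x)-|x|_\infty\le\log(2p)/\beta$, for large $n$ we have
\begin{equation}\label{sand}
\one(|x|_\infty\le t)\le\phi(x)\le\one(|x|_\infty\le t+2s).
\end{equation}
Let $f$ be $\phi$, or the function $\phi(x)\phi(x')$ on $\R^{2p}$. For $l=1,2,3$, differentiation bounds the partial derivatives of $f$ of order $l$ by nonnegative combinations of products of at most three weights $e^{\beta x_j}/\sum_ke^{\beta x_k}$, in $x$ or $x'$. As $\beta s\ge1$, these majorants sum to at most $C\beta^{l-1}/s$. Shifting the argument by $y$ multiplies each of them by at most $e^{6\beta|y|_\infty}$.

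Let $V_i$ be i.i.d.\ centered vectors whose coordinates have bounded $(2+\theta)$-th moments, and let $Y_V\sim N(0,\Cov(V_1))$. We claim that for $N\in\{m,n\}$,
\begin{equation}\label{lind}
\Big|\E f\Big(N^{-1/2}\sum_{i\le N}t_\kappa(V_i)\Big)-\E f(Y_V)\Big|\le Cr/s .
\end{equation}
Replacing $t_\kappa(V_i)$ by $\xi_i=t_\kappa(V_i)-\E t_\kappa(V_i)$ costs at most $Cr/s$. We have $|\xi_i|_\infty\le2\kappa$ and $\E|\xi_{ij}|^3\le C\kappa^{1-\theta}$. Now replace the terms $\xi_i/\sqrt N$, one at a time, by $(\xi_i'+\xi_i'')/\sqrt{2N}$, using independent copies. The first two moments agree, and all terms are bounded by $C/\beta$. By Taylor's formula the total cost is at most
\[
CN^{-1/2}\kappa^{1-\theta}\beta^2/s=C\sqrt{n/N}\,r/s .
\]
Repeat this doubling indefinitely. The costs form a geometric series, and the sums converge in law to $N(0,\Cov(\xi_1))$. The entries of $\Cov(\xi_1)-\Cov(V_1)$ are at most $C\kappa^{-\theta}$ in absolute value, so Gaussian interpolation costs a further $C\kappa^{-\theta}\beta/s=Cr/s$. This proves \eqref{lind}.

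Taking $V_i=X_i$ and using \eqref{sand} gives the first inequality. For the second, let $e_i,e_i'$ be independent Rademacher variables. Apply \eqref{lind} to $V_i=e_iZ_i$ and to $V_i=(e_iZ_i,e_i'Z_i)$. The covariance of the latter is that of two independent copies of $Y$. Hence, with $\E_e$ the average over the signs,
\[
\E_e\,\phi\Big(m^{-1/2}\sum_ie_it_\kappa(Z_i)\Big)-\E\phi(Y)\to0\quad\text{in }L^2 .
\]
Swapping the members of the pairs according to the $e_i$ leaves $\pi$ uniform. Conditioning on the data therefore gives $\E^*\phi(m^{-1/2}\sum_it_\kappa(Z_i))-\E\phi(Y)\to0$ in $L^2$, and \eqref{sand} completes the proof.
\end{proof}

The last lemma collects the published results used above.

\begin{lem}\label{lem:cited}
\begin{itemize}
\item[(i)] \citep{Rao} If probability measures on a fixed Euclidean space converge weakly to a nondegenerate Gaussian law, then they converge uniformly over convex Borel sets.
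\item[(ii)] \citep{LO} Let $\gamma$ be a centered Gaussian measure and $\mathcal K$ a closed, convex, symmetric set. If $\gamma(\mathcal K)\ge1-2\bar\Phi(z)$ with $z\ge0$, then $\gamma(a\mathcal K)\ge1-2\bar\Phi(az)$ for all $a\ge1$.
\item[(iii)] \citep[Theorem 3]{CCK15} Let $Y$ be a centered Gaussian vector with variances in $[1,\sigma^2]$. There is a constant $C_\sigma$ depending only on $\sigma$ such that, for $0<\epsilon\le1$,
\[
\sup_x\Prob\big(\big||Y|_\infty-x\big|\le\epsilon\big)\le C_\sigma\epsilon\big\{\E|Y|_\infty+\sqrt{1+\log(1/\epsilon)}\big\}.
\]
\end{itemize}
\end{lem}

\begin{thebibliography}{99}

\bibitem[Arlot et~al.(2010)]{ABR}
S.~Arlot, G.~Blanchard and E.~Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. \emph{Ann. Statist.}, 38:51--82, 2010.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.

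\bibitem[Chernozhukov et~al.(2015)]{CCK15}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70, 2015.

\bibitem[Chernozhukov et~al.(2026)]{CCKK}
V.~Chernozhukov, D.~Chetverikov, K.~Kato and Y.~Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

\bibitem[Deng(2020)]{Deng}
H.~Deng. Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877, 2020.

\bibitem[Hoeffding(1952)]{Hoe}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192, 1952.

\bibitem[Kock and Preinerstorfer(2025)]{KP}
A.~B. Kock and D.~Preinerstorfer. High-dimensional Gaussian and bootstrap approximations for robust means. Preprint, 2025.

\bibitem[Lata{\l}a and Oleszkiewicz(1999)]{LO}
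R.~Lata{\l}a and K.~Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.}, 27:1922--1938, 1999.

\bibitem[Lou and Wu(2017)]{LW}
Z.~Lou and W.~B. Wu. Simultaneous inference for high dimensional mean vectors. arXiv:1704.04806, 2017.

\bibitem[Ranga Rao(1962)]{Rao}
R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33:659--680, 1962.

\bibitem[Resende(2024)]{Res}
L.~Resende. Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085, 2024.

\bibitem[Su(2027)]{Su}
Z.-Y. Su. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154, 2027.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

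\bibitem[Zinovev(2026)]{Zin}
R.~Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514, 2026.

\end{thebibliography}

\end{document}
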